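# From Matrix Games to Linear Approximation without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vaserstein's theorems that a matrix game can be solved by one best $l^\infty$ linear approximation, and also by one best $l^1$ linear approximation. Both approximation problems are read off from the inequalities that define an equilibrium. Their unknowns are the two strategies and the value, so no auxiliary game and no change of variables are needed. The $l^1$ problem has about half as many functions as the original one.

**Key words.** Matrix games, linear programming, Chebyshev approximation, least absolute deviations.

## Definitions

Let $f_1,\dots,f_k$ be affine functions on $\mathbb R^d$. The $l^\infty$ (or *Chebyshev*) *approximation problem* and the $l^1$ *approximation problem* for these functions are, respectively,

$$\max_i |f_i(x)|\to\min \qquad\text{and}\qquad \sum_i |f_i(x)|\to\min. \tag{1}$$

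In both, $x$ ranges over all of $\mathbb R^d$. A *linear program* asks for the minimum or maximum of an affine function on a set given by finitely many linear equations and weak inequalities.

When a vector is compared with a number, or one is subtracted from the other, this is done entry by entry.

Let $A=(a_{ij})$ be a real $m\times n$ matrix. A *solution* of the *matrix game* $A$ is a triple consisting of a row $p\in\mathbb R^m$, a column $q\in\mathbb R^n$ and a number $v$ such that

$$p\ge0,\qquad q\ge0,\qquad pA\ge v\ge Aq,\qquad \sum p_i=\sum q_j=1. \tag{2}$$

One then calls $(p,q)$ an *equilibrium* and $v$ the *value*. Conditions (2) give $pAq\ge v\ge pAq$. Hence $(p,q)\mapsto(p,q,pAq)$ is a bijection from equilibria to solutions.

The *minimax theorem* (von Neumann, 1928) says that (2) has a solution for every $A$. It is the only outside result used to prove Theorems 1 and 2.

## Statement of results

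Vaserstein (2006b) showed that matrix games, linear programs and the two problems (1) can all be reduced to one another. Several of these reductions were known before. We recall them to make the equivalence complete, although the proofs of the two theorems do not use them.

Solving a game is the linear feasibility problem (2). The Chebyshev problem is the linear program of minimizing $t$ under the constraints $\pm f_i\le t$. The $l^1$ problem is that of minimizing $\sum t_i$ under the constraints $\pm f_i\le t_i$.

The reduction from linear programs to games goes back to Dantzig (1951). His construction leaves one case undecided; see Adler (2013) and Adler and von Stengel (2026). For rational data, the game of Brooks and Reny (2023) covers every case, as follows. By the duality theorem, the optimal solutions of the program $ax\to\max$, $Dx\le e$, $x\ge0$ are the $x$-parts of the solutions of

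$$Dx\le e,\qquad yD\ge a,\qquad ye\le ax,\qquad x\ge0,\qquad y\ge0 .$$

Write this system as $Bz\le b$, $z\ge0$, where $B$ and $b$ have $r$ rows and integer entries in $[-\beta,\beta]$, with $\beta\ge1$. If it is solvable, then Cramer's rule shows that a basic feasible solution has $\sum z_j\le K=r\cdot r!\,\beta^r$. Let $G$ be the matrix with one column $KB_j-b$ for each column $B_j$ of $B$, and with last column $-b$. The column player's strategies are the vectors $q=(z/K,\,1-\sum z_j/K)$ with $z\ge0$ and $\sum z_j\le K$, and they satisfy $Gq=Bz-b$. So the system is solvable exactly when the game $G$ has value at most $0$, and then every equilibrium supplies a solution $z$. Otherwise, the same test applied to $Dx\le e$, $x\ge0$ tells whether the program is unbounded or infeasible.

It remains to pass from games to approximation. This is the content of the two theorems of Vaserstein (2006b), the first of which grew out of Vaserstein (2006a).

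**Theorem 1.** *From any real $m\times n$ matrix game one can construct a Chebyshev approximation problem, with $2m+2n+3$ affine functions of $m+n+1$ variables, whose minimizers are exactly the solutions $(p,q,v)$ of the game. In particular, the minimizers are in bijection with the equilibria.*

**Theorem 2.** *From any real $m\times n$ matrix game one can construct an $l^1$ approximation problem, with $2m+2n+4$ affine functions of $m+n+1$ variables, whose minimizers are exactly the solutions $(p,q,v)$ of the game. In particular, the minimizers are in bijection with the equilibria.*

The original Theorem 2 has $4m+4n+6$ functions, and follows from ours by appending zero functions. An earlier relative appears in the report of Steiger (1981), whose abstract states that a bounded feasible linear program can be recast as an $l^1$ problem of the same size.

Vaserstein's proofs first make the payoffs positive and replace $A$ by the skew-symmetric game of Gale, Kuhn and Tucker (1950). They depend on a fractional-linear bijection between the equilibria of $A$ and the optimal strategies of that game. To verify this bijection, one must show that every such strategy has a positive last entry and puts equal weight on its other two blocks. For Theorem 1, the new game is then passed through three constrained optimization problems. The proofs below need none of these steps.

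We do keep two of Vaserstein's ideas: a negative number $t$ is detected by $|c-t|>c$, and equality in the triangle inequality enforces signs. We also use two textbook devices of linear programming. One is to write two equations as three inequalities, and the other is to add a slack for a redundant bound on a sum.

## Proof of Theorem 1

Put $k=2m+2n+3$ and $c=1+2\max|a_{ij}|$. Let $x=(p,q,v)$ range over all of $\mathbb R^{m+n+1}$, and let $g=(g_1,\dots,g_k)$ be the list of the entries of

$$p,\quad q,\quad pA-v,\quad v-Aq,\quad \sum p_i-1,\quad \sum q_j-\sum p_i,\quad 1-\sum q_j .$$

The last three functions add up to zero, so they are all nonnegative only when they all vanish. Thus $g(x)\ge0$ is a restatement of (2). When (2) holds, the entries of $p$ and $q$ are at most $1$, while $v=pAq$ and the entries of $pA$ and $Aq$ are weighted averages of entries of $A$. Therefore

$$x\text{ solves the game}\iff g(x)\ge0\iff 0\le g(x)\le c. \tag{3}$$

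The required Chebyshev problem is

$$\max_{1\le i\le k}|c-g_i(x)|\to\min. \tag{4}$$

If $x$ solves the game, then $0\le g(x)\le c$ and $g_k(x)=0$, so the objective equals $c$. If it does not, then some $g_i(x)$ is negative, so the objective exceeds $c$. Since the game has a solution, its solutions are exactly the minimizers of (4). $\square$

## Proof of Theorem 2

Keep $k$, $c$ and $g$, and add the function $g_0=kc-(g_1+\dots+g_k)$. The required $l^1$ problem, with $k+1=2m+2n+4$ functions, is

$$\sum_{i=0}^k|g_i(x)|\to\min. \tag{5}$$

The objective is at least $\sum_{i=0}^k g_i(x)=kc$, with equality exactly when $g_0(x),\dots,g_k(x)$ are all nonnegative. By (3), this happens exactly when $x$ solves the game, because $g(x)\le c$ gives $g_0(x)\ge0$. Since the game has a solution, its solutions are exactly the minimizers of (5). $\square$

**Remark.** The minimax theorem serves only to show that (2) is solvable. The original proofs need the same fact for the symmetric game. It is also a consequence of either theorem, since the problems (1) always attain their minima.

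**Remark.** Problem (4) has exactly the number of functions announced in Theorem 1 of Vaserstein (2006b). Formula (7) of that paper has one more. As printed, its last two functions are negatives of each other, so a sign must be changed before they enforce the intended equation $\sum x_i=1$.

**Remark.** Both constructions preserve sparsity. Each entry of $A$ occurs twice as a coefficient, up to sign, and there are only $O(m+n)$ other nonzero coefficients. Both also allow inexact minimization. If the objective of (4) or (5) at $x$ is within $\varepsilon$ of its minimum, then $g(x)\ge-\varepsilon$.
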